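# Computing the Global Optimum of a Polynomial with $(D+1)^{(1+\varepsilon)n}$ Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f\in\mathbb Z[X_1,\dots,X_n]$ have even degree $D\ge2$, and fix $\varepsilon>0$. We give a deterministic algorithm which decides whether $f$ is bounded below on $\mathbb R^n$ and, if so, encodes its infimum exactly by two univariate polynomials. It performs $\mathcal O((D+1)^{(1+\varepsilon)n})$ arithmetic operations and sign tests in $\mathbb Q$, and needs no regularity assumption. With an extra factor $\log\tau$, where $\tau$ is the bit size of the coefficients, it also isolates the infimum, decides whether it is attained and returns a minimizer when there is one. The best bounds we know of in the literature are probabilistic and cubic in $D^n$. Since the infimum can have algebraic degree $(D-1)^n$, our exponent is optimal as $D$ grows, for algorithms that list the coefficients of a defining polynomial. The bounds count operations in $\mathbb Q$ at unit cost; they are not bit complexity bounds.

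**Categories and Subject Descriptors:** I.1.2 [Symbolic and Algebraic Manipulation]: Algorithms; G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

**Keywords:** Global optimization, real solutions, deformation, residues, complexity

## 1. INTRODUCTION

Consider a polynomial $f$ of degree $D\geq1$ in $n$ variables, given by its list of coefficients. We study the exact computation of $f^\star=\inf_{x\in\mathbb R^n}f(x)$. Suprema are obtained by changing signs and rational coefficients by clearing denominators. If $D$ is odd, then $f^\star=-\infty$. We therefore assume that $D$ is even and that $f$ has integer coefficients.

**Motivation and description of the problem.** The infimum may be finite without being attained, and the critical locus of $f$ may have any dimension. Safey El Din [22] handled both difficulties through generalized critical values. He obtained a probabilistic algorithm using $\mathcal O(n^7D^{4n})$ operations in $\mathbb Q$. Greuet and Safey El Din [10] lowered the cost to one which is essentially cubic in $D^n$ and linear in the cost of evaluating $f$. The degree of $f^\star$, however, is only $\mathcal O((D+1)^n)$. We ask whether the cost can be brought down to about this quantity.

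As in [10], an *operation* is an addition, subtraction, multiplication, division or sign test in $\mathbb Q$.

**Main results.** We prove the following statement.

THEOREM 1. *Fix $\varepsilon>0$. Let $f\in\mathbb Z[X_1,\dots,X_n]$ have even degree $D\ge2$ and coefficients of bit size at most $\tau$, with $\tau\geq 2$. Put $N=(D+1)^n$. There is a deterministic algorithm with the following properties.*

*(a) Using $\mathcal O(N^{1+\varepsilon})$ operations, independently of $\tau$, it decides whether $f\ge0$ on $\mathbb R^n$ and whether $f^\star$ is finite. If $f^\star$ is finite, it returns nonzero $P,Q\in\mathbb Q[T]$ of degree at most $3N$ such that $f^\star$ is the largest real root of $P$ below the least real root of $Q$.*

*(b) If $f^\star$ is finite then, using $\mathcal O(N^{1+\varepsilon}\log\tau)$ operations, it also returns a rational interval isolating $f^\star$ among the roots of $P$ and decides whether $f^\star$ is attained. If so, it returns a minimizer, each coordinate being given by a polynomial and an isolating interval.*

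*The implied constants depend only on $\varepsilon$.*

The cost in (a) is thus $\mathcal O(D^{1.17n})$ for all even $D\ge4$. In terms of the Bézout number $(D-1)^n$ of the gradient, the exponent is below $1.47$ for all these degrees. Both exponents can be taken arbitrarily close to 1 when $D$ is large, and Proposition 2 shows that they cannot be less than 1. The factor $\log\tau$ comes only from univariate root approximation, a step which the count in [22] does not include.

We perturb $f$ into $F=f+zG$ and follow the curve of critical points of $F$. At $z=\infty$ this curve passes through an explicit grid, whereas $f^\star$ is read at $z=0$, where the curve degenerates. The usual way from one end to the other is to lift about $N$ series to precision at least $N$, at a cost of at least $N^2$. We show that a precision *polylogarithmic* in $N$ suffices. Two ideas make this possible.

- Sums over the zeros of a function $\phi$ on the curve are residues at $z=\infty$. Interpolation on the grid replaces high powers, modulo $\phi$, by functions with poles of small order (Lemmas 4 and 5).
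- The function $F$ may have poles above $z=0$, so we need $1/(F-c)$ instead. The same reduction, applied to a norm, removes the finite poles of this function without changing its values above $z=0$ (Theorem 2).

**Related works.** Quantifier elimination gives a deterministic bound $D^{\mathcal O(n)}$ [2, Chapter 14]. The algorithm of [10] also treats equality constraints under regularity assumptions, and it decides attainment. Bank et al. [1] obtain a bound cubic in an intrinsic degree. Jeronimo and Perrucci [12] treat attained minima whose set of minimizers has a compact component. Their deformation step is quadratic in a Bézout number and their sign determination is cubic. Bit complexity is studied by El Hilany and Tsigaridas [8].

Several ingredients below are borrowed.

- Perturbing by higher even powers, so that the gradient is a Gröbner basis, is the method of Hanzon and Jibetean [11]; see also [2].
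- Meiburg [16] uses weights to separate critical values, so that real values come from real points.
- Computing traces by residues at infinity is classical [7], as is recovering coordinates from traces [21].
- Reducing composition and power sums to multivariate evaluation, through the digits of the exponents, is due to Kedlaya and Umans [13].

The evaluation algorithm of [13] is not algebraic, and the algebraic bounds of [18] are not almost linear. We therefore prove the evaluation estimate we need, as a tool, in Proposition 1. Its proof combines deformation to a split point set, as in [4], with precomputed relations, as in [23].

**Conclusions and perspectives.** For fixed $D$, a gap remains between the bases $D-1$ and $D+1$. We do not treat constraints, and we claim no improvement in bit complexity. Like the separating rationals of [22], some of our constants have bit size $\tau N^{\mathcal O(1)}$. The algorithm has not been implemented, and its dependence on $\varepsilon$ makes it a theoretical result.

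**Plan of the paper.** Section 2 defines the perturbation and its limit values. Section 3 shows how to compute them. Section 4 gives the optimization algorithm and proves it correct. Section 5 contains the cost analysis and the lower bound.

## 2. PROPERTIES OF LIMIT VALUES

Put
$$s=2\lceil D/(2n)\rceil,\qquad d=D-1+s,\qquad \delta=d^n .$$
Then $d$ is odd and $D+1\le d\le(D+1)(1+1/n)$. Hence
$$N\le\delta\le3N,\qquad D\le ns,\qquad d+1\le(n+1)s. \tag{1}$$

Let $\gamma=\prod_{j=1}^d(X-2^j)$, and let $\mathcal Z=\{2,4,\dots,2^d\}^n$ be the *grid*. Let $\Gamma$ be the antiderivative of $\gamma$ with $\min_j\Gamma(2^j)=1$. It has even degree, so $\Gamma\ge1$ on $\mathbb R$. Moreover $(d+1)!\,\Gamma\in\mathbb Z[X]$. Define
$$W=1+(d+1)!\max_j\Gamma(2^j),\qquad G=\sum_{i=1}^nW^{-i}\Gamma(X_i),\qquad F=f+zG .$$
The polynomial $G$ is positive on $\mathbb R^n$, and its leading form is positive definite of degree $d+1>D$. With $L=(d+1)!\,W^n$, the polynomial $LG$ has integer coefficients.

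LEMMA 1. *The polynomial $G$ is injective on $\mathcal Z$.*

PROOF. We have $\gamma(2x)=2^d(x-1)\gamma(x)/(x-2^d)$, so $|\gamma(2x)|\ge|\gamma(x)|$ for $2\le x<2^d$. The differences $\Gamma(2^{j+1})-\Gamma(2^j)$ therefore increase strictly in absolute value. Their signs alternate, so each $\Gamma(2^j)$ lies outside the convex hull of the preceding values. Finally, for $\alpha\in\mathcal Z$, the digits of $LG(\alpha)$ in base $W$ are the integers $(d+1)!\,\Gamma(\alpha_i)$. □

Write $t=1/z$. For $z\ne0$, the critical points of $F$ are the solutions of
$$\gamma(X_i)+t\,W^i\frac{\partial f}{\partial X_i}=0\qquad(1\le i\le n). \tag{2}$$
For a graded order, these equations are monic with coprime leading monomials $X_i^d$. The quotient of $\mathbb Q[z,z^{-1}][X_1,\dots,X_n]$ by (2) is thus free, with basis the $\delta$ monomials of partial degrees less than $d$. Let $\mathcal K$ be the corresponding algebra over $\mathbb Q(z)$, with trace $\mathrm{Tr}$ and norm $\mathrm{Nm}$.

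By Hensel's lemma, each $\alpha\in\mathcal Z$ lifts to a solution $\xi_\alpha\in\mathbb Q[[t]]^n$ of (2). These $\delta$ solutions are distinct, so $\mathcal K$ is a product of fields. The *expansions* of $b\in\mathcal K$ are the Laurent series $b_\alpha=b(\xi_\alpha)\in\mathbb Q((t))$. We denote by $\deg b$ the largest of their degrees in $z$.

For $\zeta\in\mathbb C$, there are exactly $\delta$ morphisms of $\mathbb Q(z)$-algebras from $\mathcal K$ to the field of complex Puiseux series in $z-\zeta$. We call them the *branches over $\zeta$*. For a branch $\beta$, let $\operatorname{ord}_\beta b$ be the order of the image of $b$, normalized by $\operatorname{ord}_\beta(z-\zeta)=1$. If this order is nonnegative, $b(\beta)$ denotes the constant term.

Traces and norms are sums and products over the expansions, and also over the branches over any given $\zeta$. Let $\mathcal B$ be the ring of elements of $\mathcal K$ whose order is nonnegative on all branches over all $\zeta\in\mathbb C$. Norms of elements of $\mathcal B$ lie in $\mathbb Q[z]$.

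LEMMA 2. *If $p\in\mathbb Q[X_1,\dots,X_n]$ has total degree at most $js$, then $z^jp\in\mathcal B$.*

PROOF. Fix a branch $\beta$ and let $v=\min_i\operatorname{ord}_\beta X_i$. If $v<0$, equation (2) for an index realizing this minimum gives $\operatorname{ord}_\beta z+dv\ge(D-1)v$. Thus $sv\ge-\operatorname{ord}_\beta z$. This inequality is trivial when $v\geq0$, and the lemma follows from it. □

From now on, $U$ denotes one of $F,X_1,\dots,X_n$. By (1) and Lemma 2, $z^nU\in\mathcal B$.

DEFINITION 1. *The* limit values *of $U$ are the numbers $U(\beta)$, where $\beta$ runs over the branches over $0$ with $\operatorname{ord}_\beta U\ge0$. We put $P_U=\prod_\beta(T-U(\beta))$, the product being over these branches.*

Let $S_U(z,T)$ be the characteristic polynomial $\mathrm{Nm}(LT-LU)$, multiplied by the power of $z$ which makes it a polynomial in $z$ with $S_U(0,T)\neq0$. Factoring it over the branches over $0$ shows that $S_U(0,T)$ is a constant multiple of $P_U$. For a nonzero value of $z$, the polynomial $S_U(z,T)$ has degree $\delta$. Its roots are the values of $U$ at the complex solutions of (2).

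Write $\|p\|$ for the sum of the absolute values of the coefficients of $p$. We use two classical bounds for a nonzero $p\in\mathbb Z[T]$ with $\|p\|\le B$.

- The nonzero roots of $p$ have modulus in $[1/B,B]$ (Cauchy).
- If $\deg p\le\delta$ and $B\ge\delta^\delta$, distinct roots of $p$ are more than $B^{-\delta}$ apart. This is Mahler's bound [15], applied to the squarefree part of $p$.

Define
$$H=\|\gamma\|+L(2+D\|f\|+\|G\|),\qquad A=H^{2\delta^2},$$
$$c=2A,\qquad\rho=A^{-\delta-1},\qquad z_0=A^{-3\delta^2}.$$
Note that $A\ge\delta^\delta$, $A>2^d\geq 8$ and $\log H=\mathcal O(\tau+nd^2)$.

LEMMA 3. *We have $S_U\in\mathbb Z[z,T]$, $\|S_U\|\le A$ and $\deg_zS_U\le2\delta^2$. Moreover:*

*(a) the nonzero roots of $P_U$ have modulus in $[1/A,A]$, and distinct roots are more than $8\rho$ apart;*

*(b) for $0<z\le z_0$, the polynomial $S_F(z,T)$ is squarefree;*

*(c) for $0<z\le z_0$, every root of $S_U(z,T)$ of modulus at most $c$ is at distance less than $\rho$ from a root of $P_U$.*

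PROOF. Multiply a basis monomial by $LT-LU$. The result has norm at most $H$ and degree at most $n(d-1)+d+1$ in the $X_i$. Equation (2) rewrites $X_i^d$ as an integer polynomial of smaller degree and of norm at most $H$. Apply one such rewriting to every reducible term, and repeat.

Reducible terms have degree at least $d$, so this stops after at most $n(d-1)+2\le nd+1$ rounds. In the matrix of $LT-LU$, each column therefore has total norm at most $H^{nd+2}$, and the exponents of $z$ lie in $[-nd-1,1]$. Since $nd+2\le2\delta$, expanding the determinant gives the first assertions.

Statement (a) now follows from the bounds of Cauchy and Mahler.

For (b), note that $F_\alpha=G(\alpha)z+\mathcal O(1)$. By Lemma 1 these expansions are distinct, so $\Delta=\mathrm{Res}_T(S_F,\partial S_F/\partial T)\in\mathbb Z[z]$ is nonzero. The Sylvester matrix gives $\|\Delta\|\le A^{\delta-1}(\delta A)^\delta\le A^{2\delta}$. Hence $\Delta$ has no root in $]0,z_0]$.

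For (c), let $|T|\le c$ and suppose that $T$ is at distance at least $\rho$ from all roots of $P_U$. Then $|S_U(0,T)|\ge\rho^\delta$, whereas
$$|S_U(z,T)-S_U(0,T)|\le z_0Ac^\delta\le A^{-3\delta^2+2\delta+1}<\rho^\delta .$$
So $S_U(z,T)\ne0$. □

## 3. COMPUTATION OF LIMIT VALUES

In this section, an element of $\mathcal K$ is represented by its expansions. Section 5 shows that short truncations are enough. The routines depend on a power of two $q\ge2$ and on an integer $d_0\ge2$. Both will be chosen in terms of $\varepsilon$ alone.

Call $\phi\in\mathcal B$ *uniform* if all its expansions have the same degree $e$ in $z$, with $1\le e\le n+1$. Then $\phi$ is invertible in $\mathcal K$, and $\mathrm{Nm}\,\phi$ is a polynomial of degree $e\delta$. With $'=d/dz$, define
$$\Lambda_\phi(b)=\text{the coefficient of }t\text{ in }\sum_{\alpha\in\mathcal Z}b_\alpha\,\phi_\alpha'/\phi_\alpha .$$

LEMMA 4. *If $\phi$ is uniform and $b\in\mathcal B$, then*
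$$\Lambda_\phi(b)=\sum_{\zeta\in\mathbb C}\ \sum_{\beta\text{ over }\zeta}(\operatorname{ord}_\beta\phi)\,b(\beta).$$
*In particular, $\Lambda_\phi$ vanishes on $\phi\mathcal B$.*

PROOF. The derivation $d/dz$ extends uniquely to $\mathcal K$, so it commutes with expansions and branches. Thus $\Lambda_\phi(b)$ is the coefficient of $z^{-1}$ at infinity of the rational function $\mathrm{Tr}(b\phi'/\phi)$. This coefficient is the sum of the residues at finite points. On a branch $\beta$ over $\zeta$, the series $b\phi'/\phi$ equals $(\operatorname{ord}_\beta\phi)\,b(\beta)/(z-\zeta)$ plus terms of larger exponent. Summing over the branches gives the formula. □

**Interpolation on the grid.** Let $\ell\geq1$ be minimal with $\bar d:=d^\ell\ge d_0$, and put $r=\lceil n/\ell\rceil$. Then
$$\bar d\le d_0d,\qquad\delta\le\bar d^{\,r}\le d_0\delta. \tag{3}$$
Split the variables into $r$ blocks of size at most $\ell$. Let $Y_j$ be the linear form in the $j$-th block with coefficients $1,2^{d+1},2^{2(d+1)},\dots$. The map $(Y_1,\dots,Y_r)$ is a bijection from $\mathcal Z$ onto a product of sets of size at most $\bar d$.

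For $v\in\mathbb Q^{\mathcal Z}$, let $I_v$ be the Lagrange interpolant on this product set. It is a polynomial in the $Y_j$, of partial degrees less than $\bar d$, with $I_v(\alpha)=v_\alpha$. Its total degree is at most $nd_0d$. By (1) and Lemma 2,
$$z^\nu I_v\in\mathcal B,\qquad\text{where }\nu=d_0n(n+1). \tag{4}$$

Put $m=\nu+n+1$. Let $k$ be minimal with $q^k>(n+1)\delta$, and put $\Pi=mkq$. Thus $\Pi\ge2m$, and $\Pi=\mathcal O(\log^3\delta)$ for fixed $q$ and $d_0$.

> **REDUCE**
>
> Input: a uniform $\phi$ of degree $e$, and $b\in\mathcal B$ with $\deg b\le\Pi$.
> Output: an element of $b+\phi\mathcal B$ of degree at most $m$.
>
> - For $j=\Pi,\Pi-1,\dots,m+1$:
>   - let $v_\alpha$ be the coefficient of $z^j$ in $b_\alpha$, divided by that of $z^e$ in $\phi_\alpha$;
>   - replace $b$ by $b-z^{j-e}I_v\,\phi$.
> - Return $b$.

LEMMA 5. *REDUCE meets its specification.*

PROOF. Since $j-e\ge\nu$, the subtracted term lies in $\phi\mathcal B$ by (4). Since $I_v(\xi_\alpha)=v_\alpha+\mathcal O(t)$, this term has degree at most $j$ and cancels the coefficient of $z^j$ in every expansion of $b$. □

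**Powers.** Let $u\in\mathcal B$ have degree at most $\Pi$. Put $u_0=\mathrm{REDUCE}(\phi,u)$. Obtain $u_{i+1}$ from $u_i$ by applying $b\mapsto\mathrm{REDUCE}(\phi,b^2)$ a total of $\log_2q$ times.

For $0\le j<q^k$, with digits $j_0,\dots,j_{k-1}$ in base $q$ and digit sum $|j|$, put $u^{[j]}=\prod_iu_i^{j_i}$. Then
$$u^{[j]}\in u^j+\phi\mathcal B,\qquad\deg u^{[j]}\le m|j|<\Pi .$$
This yields two routines.

- POWERSUMS$(\phi,u,w)$, for $w\in\{1,zX_1,\dots,zX_n\}\subset\mathcal B$, returns $\Lambda_\phi(wu^{[j]})$ for all $j<q^k$. By Lemma 4, these numbers equal $\Lambda_\phi(wu^j)$.
- COMPOSE$(\phi,u,\chi)$, for $\chi=\sum_{j<q^k}\chi_jT^j\in\mathbb Q[T]$, returns $\sum_j\chi_ju^{[j]}$. This element lies in $\chi(u)+\phi\mathcal B$ and has degree at most $\Pi$.

We can now compute the limit values.

> **LIMITVALUES**
>
> Input: $U\in\{F,X_1,\dots,X_n\}$.
> Output: $P_U$.
>
> - Put $\phi=z^n(U-c)$. From POWERSUMS$(\phi,z,1)$, compute the polynomial $\chi$ with $\chi(0)=1$ such that $\mathrm{Nm}\,\phi$ is a monomial in $z$ times $\chi(z)$.
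> - Put $h=\mathrm{COMPOSE}(\phi,z,\chi)/(U-c)$.
> - From POWERSUMS$(z,h,1)$, compute $E(T)=\prod_{\beta\text{ over }0}(1-h(\beta)T)$.
> - Return $E(T-c)$, made monic.

THEOREM 2. *LIMITVALUES returns $P_U$.*

PROOF. The element $\phi$ lies in $\mathcal B$. It is uniform of degree $n+1$ if $U=F$, because $G(\alpha)>0$. It is uniform of degree $n$ if $U=X_i$, because $\alpha_i<c$.

The order of $\mathrm{Nm}\,\phi$ at $\zeta$ is the sum of $\operatorname{ord}_\beta\phi$ over the branches over $\zeta$. By Lemma 4, the numbers $\Lambda_\phi(z^j)$ are therefore the power sums of the roots of $\mathrm{Nm}\,\phi$. This polynomial has degree less than $q^k$, so Newton's identities give $\chi$.

We claim that $h_0=\chi(z)/(U-c)=z^n\chi(z)/\phi$ lies in $\mathcal B$. On a branch $\beta$ over $\zeta\ne0$, we have $\operatorname{ord}_\beta\chi=\operatorname{ord}_\beta\mathrm{Nm}\,\phi\ge\operatorname{ord}_\beta\phi$. On a branch over $0$, we have $\operatorname{ord}_\beta(U-c)\le0$, since $c$ is not a limit value by Lemma 3(a). This proves the claim.

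Let $\beta$ be a branch over $0$. Since $\chi(0)=1$, we get $h_0(\beta)=1/(U(\beta)-c)$ if $\operatorname{ord}_\beta U\geq0$, and $h_0(\beta)=0$ otherwise.

The output of COMPOSE is $\chi(z)+\phi b$ for some $b\in\mathcal B$. Hence $h=h_0+z^nb$. So $h$ lies in $\mathcal B$ and takes the same values as $h_0$ on the branches over $0$. Moreover $\deg h\le\Pi$, because the expansions of $1/(U-c)$ lie in $\mathbb Q[[t]]$.

The element $z$ is uniform, and Lemma 4 gives $\Lambda_z(h^j)=\sum_{\beta\text{ over }0}h(\beta)^j$. These sums determine $E$. Finally,
$$E(T-c)=\prod_{\operatorname{ord}_\beta U\ge0}\frac{U(\beta)-T}{U(\beta)-c}.\qquad\square$$

**The fiber over $z_0$.** Let $\mathcal X\subset\mathbb C^n$ be the solution set of (2) for $z=z_0$. By Lemma 3(b), it consists of $\delta$ points at which $F$ takes distinct values. They are the constant terms of the branches over $z_0$. Put
$$Q=\prod_{x\in\mathcal X}(T-F(x)),\qquad V_i=Q\sum_{x\in\mathcal X}\frac{x_i}{T-F(x)} .$$

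By Lemma 4, POWERSUMS$(z-z_0,z^nF,w)$ gives the sums $\sum_xF(x)^j$ and $\sum_xx_iF(x)^j$ for $j\le\delta$, up to known powers of $z_0$. The first sums determine $Q$. The second ones determine $V_i$, which is the polynomial part of $Q\sum_{j<\delta}\big(\sum_xx_iF(x)^j\big)T^{-j-1}$. We call this routine FIBER.

## 4. THE ALGORITHM

For $z>0$, the polynomial $f+zG$ is coercive on $\mathbb R^n$. Let $\mu(z)$ be its minimum. For every real point $y$ we have $f^\star<\mu(z)\le f(y)+zG(y)$, so $\mu(z)\to f^\star$ as $z\to0$. The next result shows that the single value $z_0$ decides everything.

THEOREM 3. *For $0<z\le z_0$, the minimum $\mu(z)$ is attained at a unique point $x(z)$, and it is the least real root of $S_F(z,T)$. Moreover:*

*(a) if $f^\star=-\infty$, then $\mu(z_0)<-c$;*

*(b) if $f^\star$ is finite, then $P_F(f^\star)=0$ and $f^\star<\mu(z_0)<f^\star+\rho$;*

*(c) if $f^\star$ is finite and not attained, then $\max_i|x_i(z_0)|>c$;*

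*(d) if $f^\star$ is attained, some minimizer $x^\star$ of $f$ satisfies $P_{X_i}(x_i^\star)=0$ and $|x_i(z_0)-x^\star_i|<\rho$ for all $i$.*

PROOF. A minimizer of $f+zG$ solves (2), so $\mu(z)$ is a root of $S_F(z,T)$. By Lemma 3(b), $F$ separates the solutions of (2). This gives uniqueness. It also shows that a solution at which $F$ is real equals its conjugate, and so is real. Every real root of $S_F(z,T)$ is therefore at least $\mu(z)$.

On a compact subinterval of $]0,z_0]$ the points $x(z)$ are bounded, and a limit of minimizers is a minimizer. By uniqueness, $x(z)$ and $\mu(z)$ are continuous on $]0,z_0]$.

Lemma 3(a) and (c) give the following barrier property. A real root of $S_U(z,T)$, for $0<z\le z_0$, is never equal to $\pm c$. Nor is it equal to $a\pm\rho$, where $a$ is a real root of $P_U$. Hence the continuous functions $\mu$ (for $U=F$) and $x_i$ (for $U=X_i$) cannot cross these levels.

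Statement (a) follows at once. For (b), let $z\to0$ in $S_F(z,\mu(z))=0$ to get $P_F(f^\star)=0$, and use the barrier $f^\star+\rho$.

Suppose that $f^\star$ is finite. Since $f(x(z))\le\mu(z)$, every limit point of $x(z)$ as $z\to0$ is a minimizer of $f$. In case (c), $x(z)$ is thus unbounded. Some coordinate exceeds $c$ in absolute value at some $z\le z_0$, hence also at $z_0$.

In case (d), let $y$ be a minimizer of $f$. Then
$$f^\star+zG(x(z))\le\mu(z)\le f^\star+zG(y),$$
so $x(z)$ is bounded. Let $x^\star$ be a limit point as $z\to0$. Passing to the limit in $S_{X_i}(z,x_i(z))=0$ gives $P_{X_i}(x^\star_i)=0$. The barriers $x_i^\star\pm\rho$ finish the proof. □

Put $A_1=A^{7\delta^4}$ and $\theta=A_1^{-3\delta}$.

> **OPTIMIZE**
>
> Input: $f\in\mathbb Z[X_1,\dots,X_n]$ of even degree $D\geq2$.
> Output: the data described in Theorem 1.
>
> 1. Compute $Q,V_1,\dots,V_n$ by FIBER.
> 2. Report that $f\ge0$ if and only if $Q$ has no root in $]-\infty,0]$.
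> 3. If $Q$ has a root in $]-\infty,-c]$, return $-\infty$. Otherwise output $P=\mathrm{LIMITVALUES}(F)$ and $Q$.
> 4. Compute a rational $\tilde\mu$ within $\theta$ of the least real root of $Q$. Output $]\tilde\mu-2\rho,\tilde\mu+2\rho[$.
> 5. Put $\tilde x_i=V_i(\tilde\mu)/Q'(\tilde\mu)$. If $\max_i|\tilde x_i|\ge A+1$, return "not attained". Otherwise return LIMITVALUES$(X_i)$ and $]\tilde x_i-2\rho,\tilde x_i+2\rho[$ for each $i$.

THEOREM 4. *OPTIMIZE is correct.*

PROOF. The least real root of $Q$ is $\mu_0=\mu(z_0)$. If $f^\star\ge0$, then $\mu_0>0$. If $f^\star$ is finite and negative, then $f^\star\le-1/A$ by Lemma 3(a), so $\mu_0<0$. Together with Theorem 3(a), this justifies Step 2.

If $f^\star$ is finite, then $\mu_0>-A$, and $f^\star$ is the only root of $P$ within $8\rho$ of $f^\star$. Theorem 3(a) and (b) then justify Steps 3 and 4.

For Step 5, Lemma 3 shows that $A^{6\delta^4}S_U(z_0,T)$ is an integer polynomial of norm at most $A_1$. So the points of $\mathcal X$ have coordinates of modulus at most $A_1$, and the roots of $Q$ are more than $A_1^{-\delta}$ apart.

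For $x\in\mathcal X$ other than $x(z_0)$, put $\lambda_x=(\tilde\mu-\mu_0)/(\tilde\mu-F(x))$. Then $|\lambda_x|\le2A_1^{-2\delta}$. It follows that $Q'(\tilde\mu)\ne0$ and
$$|\tilde x_i-x_i(z_0)|=\left|\frac{\sum_x\lambda_x\,(x_i-x_i(z_0))}{1+\sum_x\lambda_x}\right|\le8\delta A_1^{1-2\delta}<\rho .$$
If the infimum is not attained, then $\max_i|\tilde x_i|>c-\rho>A+1$ by Theorem 3(c). If it is attained, then $|\tilde x_i-x_i^\star|<2\rho$ and $|\tilde x_i|<A+1$ by Theorem 3(d). The intervals are isolating by Lemma 3(a). □

## 5. COMPLEXITY RESULTS

Put $\eta=\min(\varepsilon,1)/2$. Choose the power of two $q$ and the integer $d_0$ so that
$$q^{\eta/3}\ge18,\qquad d_0^{\eta/3}\ge2q .$$
The notation $\widetilde{\mathcal O}$ hides powers of $\log\delta$, hence also powers of $n$. Hidden constants and exponents may depend on $\varepsilon$.

We use the following standard facts. Over any commutative ring, polynomials in one variable are multiplied in softly linear time [6]. Over $\mathbb Q$, the same holds for univariate evaluation, interpolation and shifts [9]. It also holds for recovering a polynomial from its power sums [5], and for counting its real roots in an interval [14].

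**Multivariate evaluation.** Let $R$ be a commutative $\mathbb Q$-algebra, let $\kappa\ge1$, and put $\Omega=\{0,\dots,q-1\}^\kappa$.

PROPOSITION 1. *Let points $y_\omega\in R^\kappa$ be given for $\omega\in\Omega$. A polynomial $p\in R[Y_1,\dots,Y_\kappa]$ of partial degrees less than $q$ can be evaluated at all of them with $(18q)^\kappa\kappa^{\mathcal O(1)}$ ring operations in $R$. Given weights $w_\omega\in R$, all the sums $\sum_\omega w_\omega y_\omega^{\mathbf j}$, for $\mathbf j\in\Omega$, can be computed at the same cost.*

PROOF. We move the grid $\Omega$ to the given points, one coordinate at a time, over the ring $R'=R[\sigma]/(\sigma^{\kappa q})$. An operation in $R'$ costs $\kappa^{\mathcal O(1)}$ operations in $R$.

For $0\le j\le\kappa$, let $y^{(j)}_\omega$ be the point whose $i$-th coordinate is $\omega_i+\sigma(y_{\omega,i}-\omega_i)$ for $i\le j$, and $\omega_i$ for $i>j$. Before truncation, $p(y_\omega^{(\kappa)})$ has degree less than $\kappa q$ in $\sigma$. It is therefore known exactly from its image in $R'$, and its value at $\sigma=1$ is $p(y_\omega)$.

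Let $\mathcal P_l$ be the module of polynomials over $R'$ of partial degrees less than $lq$. Let $\mathrm{ev}_j:\mathcal P_2\to R'^{\,\Omega}$ be evaluation at the points $y^{(j)}_\omega$. Working one variable at a time, we can apply $\mathrm{ev}_0$, and the inverse $\iota$ of its restriction to $\mathcal P_1$, at cost $(2q)^\kappa\kappa^{\mathcal O(1)}$.

For $0\le j<\kappa$, *table $j$* consists of the following elements of $\mathcal P_1$:

- for each $\mathbf a\in\{0,1,2\}^\kappa$, a polynomial $r_{\mathbf a}$ which agrees with the monomial $Y^{q\mathbf a}$ at all points $y^{(j)}_\omega$;
- a polynomial $g_j$ whose value at $y^{(j)}_\omega$ is the $(j+1)$-th coordinate of $y^{(j+1)}_\omega$.

*Using a table.* An element of $\mathcal P_3$ can be written $\sum_{\mathbf a}Y^{q\mathbf a}p_{\mathbf a}$ with $p_{\mathbf a}\in\mathcal P_1$. The polynomial $\sum_{\mathbf a}r_{\mathbf a}p_{\mathbf a}$ lies in $\mathcal P_2$ and has the same values at the points $y_\omega^{(j)}$. By Kronecker substitution, these $3^\kappa$ products cost $(6q)^\kappa\kappa^{\mathcal O(1)}$ in total.

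Given $p\in\mathcal P_2$, substitute $g_j$ for $Y_{j+1}$ by Horner's rule, and reduce from $\mathcal P_3$ to $\mathcal P_2$ after each of the fewer than $2q$ multiplications. The result $p^*\in\mathcal P_2$ satisfies $\mathrm{ev}_j(p^*)=\mathrm{ev}_{j+1}(p)$, because $y^{(j)}_\omega$ and $y^{(j+1)}_\omega$ differ only in coordinate $j+1$. Thus, with tables $0,\dots,j-1$, the map $\mathrm{ev}_j$ costs $j$ such substitutions and one call to $\mathrm{ev}_0$. This is $(6q)^\kappa\kappa^{\mathcal O(1)}$ operations.

*Building the next table.* Modulo $\sigma$, the maps $\mathrm{ev}_j$ and $\mathrm{ev}_0$ coincide. Given values $v$, start from $p=0$ and repeat $p\leftarrow p+\iota(v-\mathrm{ev}_j(p))$. Each round makes the residual divisible by one more power of $\sigma$. After $\kappa q$ rounds we have $p\in\mathcal P_1$ with $\mathrm{ev}_j(p)=v$.

Table $j$ requires $3^\kappa+1$ such interpolations, and these use only the earlier tables. All the tables therefore cost $(18q)^\kappa\kappa^{\mathcal O(1)}$. This proves the first assertion.

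Once the tables are known, the evaluation is an $R$-linear program in the coefficients of $p$. The second assertion follows from the transposition principle: a linear program for a matrix yields one for its transpose, with the same length up to the numbers of inputs and outputs. □

COROLLARY 1. *For $a\ge d_0$ and $b\geq1$, a polynomial over $R$ in $b$ variables, of partial degrees less than $2a$, can be evaluated at $a^b$ points with $\mathcal O(a^{(1+\eta)b})$ operations in $R$.*

PROOF. Let $l$ be minimal with $q^l\ge2a$. Then $q^l\le2qa\le a^{1+\eta/3}$. Write the exponents in base $q$, treating $Y_i,Y_i^q,\dots,Y_i^{q^{l-1}}$ as separate variables. Apply Proposition 1 with $\kappa=bl$. We have $(18q)^\kappa\le a^{(1+\eta/3)^2b}$, and $(1+\eta/3)^2<1+\eta$. □

**Computation of the expansions.** We compute every $\xi_\alpha$ modulo $t^{8\Pi}$. Starting from $\alpha$, one more order is gained by subtracting from the $i$-th coordinate the left-hand side of (2) divided by $\gamma'(\alpha_i)$. So we only need $\widetilde{\mathcal O}(1)$ evaluations of polynomials of degree at most $d+1$ at $\delta$ points, over $\mathbb Q[t]/(t^{8\Pi})$.

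If $d\ge d_0$, Corollary 1 applies. If $d<d_0$, these polynomials have at most $(n+1)^{d_0}$ terms, and we evaluate them point by point. In both cases the cost is $\widetilde{\mathcal O}(\delta^{1+\eta})$. The same evaluations give the expansions of $z^nU$ modulo $t^{7\Pi}$.

LEMMA 6. *Let $2\le M\le4\Pi$, and suppose that the expansions of $\phi$ and $u$ are known modulo $t^{M+3\Pi}$. Then $\widetilde{\mathcal O}(\delta^{1+\eta})$ operations suffice to compute the output of POWERSUMS exactly, and that of COMPOSE modulo $t^M$.*

PROOF. Consider one step of REDUCE. The polynomial $I_v$ is obtained by univariate interpolations along each axis, with $\widetilde{\mathcal O}(\delta)$ operations. By (3) and Corollary 1, all the series $I_v(\xi_\alpha)$ then cost $\widetilde{\mathcal O}(\delta^{1+\eta})$. Since $j\le\Pi$, the subtracted term $z^{j-e}I_v\phi$ is known modulo $t^{M+2\Pi}$.

Squaring an element of degree at most $m$ loses at most $m$ orders of precision. There are at most $k\log_2q$ squarings, so they lose at most $\Pi$ orders in all. Hence $u_0,\dots,u_{k-1}$ are known modulo $t^{M+\Pi}$, after $\widetilde{\mathcal O}(1)$ steps. All coefficients used to define the vectors $v$ have positive degree in $z$, so they are known exactly.

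Put $y_\alpha=(t^mu_{0,\alpha},\dots,t^mu_{k-1,\alpha})\in\mathbb Q[[t]]^k$, and identify $j<q^k$ with its vector of digits $\mathbf j$. Then $u^{[j]}_\alpha=t^{-m|j|}y_\alpha^{\mathbf j}$. The expansions of the output of COMPOSE are
$$t^{-\Pi}\sum_j\chi_j\,t^{\Pi-m|j|}\,y_\alpha^{\mathbf j}.$$
Likewise, $\Lambda_\phi(wu^{[j]})$ is the coefficient of $t^{1+m|j|}$ in
$$\sum_\alpha(w_\alpha\phi'_\alpha/\phi_\alpha)\,y_\alpha^{\mathbf j}.$$
Here $1+m|j|\le\Pi$, and the weights $w_\alpha\phi_\alpha'/\phi_\alpha$ are power series known modulo $t^{M+\Pi}$.

These are the two tasks of Proposition 1, with $\kappa=k$ and $R=\mathbb Q[t]/(t^{M+\Pi})$, after padding the point set with points of weight zero. Since $q^k\le q(n+1)\delta$ and $18\le q^{\eta/3}$, the cost is $\widetilde{\mathcal O}(\delta^{1+\eta})$. □

**The total cost.** For Step 4 we use the theorem of Neff and Reif [17]; see also Pan [20]. It states that all complex roots of a monic polynomial of degree $\delta$, with coefficients of modulus less than $2^b$, can be approximated within $2^{-b}$ using $\mathcal O(\delta\log^5\delta\,\log(\delta+b))$ arithmetic operations. No separation hypothesis is required.

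PROOF OF THEOREM 1. The algorithm is OPTIMIZE, which is correct by Theorem 4. The polynomials $P$ and $Q$ have degree at most $\delta\le3N$.

Computing $\gamma$, $\Gamma$, $W$ and $H$ costs $\widetilde{\mathcal O}(\delta)$ operations. The numbers $A,\rho,z_0,\theta$ are obtained from $H$ by repeated squaring, with $\mathcal O(\log\delta)$ operations.

In LIMITVALUES, we first apply Lemma 6 with $M=4\Pi$. The output of COMPOSE has degree at most $\Pi$, and $1/(U-c)$ is known modulo $t^{7\Pi}$. So $h$ is known modulo $t^{4\Pi}$. This is enough to apply Lemma 6 again, with $M=\Pi$, for the last call to POWERSUMS. The routine FIBER makes $n+1$ calls to POWERSUMS.

The remaining work in Steps 1–3 and 5 is univariate and softly linear. These steps thus cost $\widetilde{\mathcal O}(\delta^{1+\eta})\subset\mathcal O(N^{1+\varepsilon})$, independently of $\tau$. This proves (a).

For Step 4, the coefficients of $Q$ have modulus at most $A_1$. Approximate its roots within $\theta$, using the theorem of Neff and Reif with $b=\delta^{\mathcal O(1)}\log H$. Sort the real parts of the approximations. One of them is within $\theta$ of $\mu_0$.

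By binary search with real root counts, find the smallest real part $\tilde\mu$ such that $\tilde\mu+\theta\ge\mu_0$. Then $|\tilde\mu-\mu_0|\le\theta$. This step costs $\widetilde{\mathcal O}(\delta)\log\tau$ operations, which proves (b). □

**A lower bound.** That generic critical points have degree $(D-1)^n$ is well known [19]. Here is an explicit example for the infimum.

PROPOSITION 2. *Let $D\geq2$ be even and let $a_1,\dots,a_n$ be distinct primes. The infimum of $\sum_i(X_i^D-Da_iX_i)$ has degree $(D-1)^n$ over $\mathbb Q$.*

PROOF. Let $x_i=a_i^{1/(D-1)}>0$. The infimum is $-(D-1)\sum_ia_ix_i$. By Besicovitch's theorem [3], the field $\mathbb Q(x_1,\dots,x_n)$ has degree $(D-1)^n$. Any complex embedding of this field other than the inclusion multiplies the $x_i$ by roots of unity, not all equal to 1. It therefore strictly decreases the real part of $\sum_ia_ix_i$. So this sum generates the field. □

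Hence any algorithm that lists the coefficients of a nonzero rational polynomial vanishing at $f^\star$ must, in the worst case, write more than $(D-1)^n$ numbers. In particular, no bound $\mathcal O(D^{\lambda n})$ with $\lambda<1$ holds for all $n$ and $D$.
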